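\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Single-Stage Reformulations of the Distributionally-Robust Service Center Location Problem without the Consistency Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the distributionally-robust service center location problem in which demand follows a maximum attraction principle. For $M$ site--location pairs and $N$ scenarios, Luo (2020) gave a single-stage mixed 0-1 linear program with $O(M+N)$ variables and constraints and $O(MN)$ nonzero coefficients. That result assumes unlimited capacities and consistency of utility and demand. We remove the consistency assumption with an exact reformulation that has $\tO(M+N)$ variables, constraints and nonzero coefficients. We also give reformulations of size $\sqrt N$ times a polynomial in $M$, $\log N$ and the bit length of the data. These extend to the capacitated case, where the dependence on the data is pseudo-polynomial. The location variables are the only integer variables throughout, and all coefficients have polynomial bit length. A worst-case lower bound of $\Omega(M+\sqrt{MN})$ shows that the exponent $1/2$ is optimal.
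\end{abstract}

\section{Introduction}
Facility location models under uncertainty are usually built on a finite set of demand scenarios. The locations are chosen first, and customers are assigned once the scenario is known. The standard single-stage form of such a model has one copy of the assignment variables for each scenario. With $M$ admissible pairs of a customer site and a candidate location, and $N$ scenarios, it has on the order of $MN$ variables and constraints. It is natural to ask when these copies can be avoided.

In this paper we consider that question for the distributionally-robust service center location model of \citet{luo2020}. In that model the demand of a site is the largest demand attracted by an open center in its neighborhood. Theorem~1 of \citet{luo2020} gives a mixed 0-1 linear program with only $O(M+N)$ variables and constraints under two assumptions. The centers must be uncapacitated, and utility and demand must be \emph{consistent}, which means that every scenario ranks the locations near a site as the utilities do. One assignment is then optimal in all scenarios. Consistency is restrictive, since a single reversal in a single scenario destroys it.

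We show that the copies can be avoided even when every scenario has its own rankings. Below, the \emph{size} of a formulation counts its variables, constraints and nonzero coefficients, and $\tO$ hides factors polylogarithmic in $M$, $N$ and the magnitude of the integer data. The contributions are the following.
\begin{enumerate}
\item Every uncapacitated instance has an exact reformulation of size $\tO(M+N)$, with no integer variables other than the location variables (Theorem~\ref{thm:linear}). The earlier reformulation has size of order $MN$ and requires consistency.
\item The dependence on the number of scenarios can be reduced to $\sqrt N$, at the price of a polynomial factor in $M$. The same holds with capacities, where the factor is also polynomial in the magnitude of the data (Theorem~\ref{thm:sqrt}).
\item Some consistent uncapacitated instances require size $\Omega(M+\sqrt{MN})$ (Theorem~\ref{thm:lower}). Thus the first bound is optimal up to polylogarithmic factors for $N\le M$, and the exponent of $N$ in the second is optimal.
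\end{enumerate}

\subsection*{Literature review}
Distributionally-robust location models with decision-dependent ambiguity are studied by \citet{basciftci2021}, \citet{luomehrotra2019} and \citet{rahimian2026}. Two-stage distributionally-robust programs are commonly treated through the extensive form or by decomposition \citep{bansal2018,rahimian2026}, and both approaches keep one recourse problem per scenario. The worst-case expectation over a total variation ball is known in closed form \citep{jiang2018,rahimian2019}.

Our constructions use several known ideas. Repeated reflection gives extended formulations of logarithmic size for regular polygons \citep{bental2001,kaibel2011} and for integer points on a parabola \citep{bogomolov2015}. It also underlies the sawtooth approximation of the square \citep{yarotsky2017,beach2022}. We use it to recover binary digits without integer variables. Running many computations at once through the Chinese remainder theorem is standard in homomorphic encryption \citep{smart2014}. The square-root trade-off is modeled on the Merlin--Arthur protocols of \citet{aaronson2009} and \citet{williams2016}. An analogous square-root law, also based on digit extraction, holds for memorization by neural networks \citep{vardi2022}. Other tools are credited where they are used.

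The closest works are \citet{luo2020,luo2021} and \citet{hrubes2021}. \citet{luo2021} derives facets for the deterministic capacitated version of the model. \citet{hrubes2021} ask how many inequalities are needed to describe an arbitrary subset of $\{0,1\}^n$ with continuous auxiliary variables, and our lower bound adapts the sign-pattern counting used by them and by \citet{goldberg1995}. To our knowledge, no reformulation of the present model of size $o(MN)$ was known for general instances.

\section{Problem Formulation}
\subsection{The two-stage model}
We use the following notation, and write $[n]=\{1,\ldots,n\}$. Logarithms are to base 2.
\begin{center}
\begin{tabular}{l|l}
\hline\hline
$\cS,\ \F$ & the customer sites and the candidate locations;\\
$\F_i$ & the nonempty set of locations that site $i$ may use, with $\bigcup_i\F_i=\F$;\\
$b_j,\ B$ & the opening cost of location $j$ and the budget;\\
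$C_j,\ u_{ij}$ & the capacity of $j$ and the unit utility of serving $i$ at $j$;\\
$D^\omega_{ij}$ & the demand that $j$ attracts from $i$ in scenario $\omega\in\Omega$;\\
$\mu_0,\ d$ & the nominal distribution on $\Omega$ and the radius $d\in[0,2]$;\\
$M,\ N$ & $M=\sum_i|\F_i|$ and $N=|\Omega|$.\\
\hline
\end{tabular}
\end{center}
The data are rational. After scaling, $u_{ij}$, $D^\omega_{ij}$ and $C_j$ are integers in $[0,H]$ for an integer $H\ge1$, and $\mu_0^\omega=w_\omega/W$ with integers $w_\omega$ and $W$. We put $L=\lceil\log(4MNHW)\rceil$, and $\tO(\cdot)$ hides a factor $L^{O(1)}$. Note that $|\cS|,|\F|\le M$.

For a location vector $y\in\{0,1\}^{\F}$, the recourse value in scenario $\omega$ is
\begin{equation}\label{eq:recourse}
Q^\omega(y)=\max_{x\ge0}\Big\{\sum_{i\in\cS}\sum_{j\in\F_i}u_{ij}x_{ij}:\ \sum_{i:\,j\in\F_i}x_{ij}\le C_jy_j\ \ \forall j,\quad \sum_{j\in\F_i}x_{ij}\le\max_{j\in\F_i}D^\omega_{ij}y_j\ \ \forall i\Big\}.
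\end{equation}
In the uncapacitated case an open center accepts any amount of demand, so
\begin{equation}\label{eq:uncap}
Q^\omega(y)=\sum_{i\in\cS}\Big(\max_{j\in\F_i}u_{ij}y_j\Big)\Big(\max_{j\in\F_i}D^\omega_{ij}y_j\Big).
\end{equation}
Transportation problems with integer data have integral optimal solutions, so in both cases $Q^\omega(y)$ is an integer in $[0,MH^2]$. Let $\cP$ be the set of probability vectors $\mu$ with $\|\mu-\mu_0\|_1\le d$. The problem is
\begin{equation}\label{eq:dro}
\max\Big\{\rho(y):\ \sum_{j\in\F}b_jy_j\le B,\ y\in\{0,1\}^{\F}\Big\},\qquad \rho(y)=\min_{\mu\in\cP}\sum_{\omega\in\Omega}\mu^\omega Q^\omega(y).\tag{DRO-FL}
\end{equation}
We recall the known formula for the inner problem \citep{jiang2018,rahimian2019}, with a short proof.

\begin{lemma}\label{lem:tv}
Fix $y$ and write $Q^\omega=Q^\omega(y)$. Let $\sigma^*=\min_\omega Q^\omega$, and let $\tau^*$ be the least $\tau\ge\sigma^*$ with $\mu_0\{\omega:Q^\omega>\tau\}\le d/2$. Then $\tau^*$ is one of the values $Q^\omega$, and
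\begin{align}
\rho(y)&=\sum_\omega\mu_0^\omega\min\{Q^\omega,\tau^*\}-\frac d2(\tau^*-\sigma^*)\label{eq:tv1}\\
&=\max_{\theta,\sigma,\tau}\Big\{\sum_\omega\mu_0^\omega\theta_\omega-\frac d2(\tau-\sigma):\ \sigma\le\theta_\omega\le\tau,\ \theta_\omega\le Q^\omega\ \ \forall\omega\Big\}.\label{eq:tv2}
\end{align}
\end{lemma}
\begin{proof}
The tail probability is a right-continuous step function that jumps only at values $Q^\omega$, which gives the first claim. Let $\mu\in\cP$ and let $(\theta,\sigma,\tau)$ be feasible. The entries of $\mu-\mu_0$ sum to zero, so $\mu^\top Q\ge\mu^\top\theta\ge\mu_0^\top\theta-\frac d2(\tau-\sigma)$. Hence $\rho(y)$ is at least \eqref{eq:tv2}, which is at least \eqref{eq:tv1}.

Conversely, start from $\mu_0$ and move all mass on $\{Q^\omega>\tau^*\}$ to a scenario of value $\sigma^*$. If $\tau^*>\sigma^*$, then $\mu_0\{Q^\omega\ge\tau^*\}>d/2$, and we also move mass from $\{Q^\omega=\tau^*\}$ until a total of $d/2$ has been moved. The resulting distribution lies in $\cP$ and has expectation \eqref{eq:tv1}.
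\end{proof}

\subsection{Single-stage reformulations}
\begin{definition}
A \emph{reformulation} of \eqref{eq:dro} is a system of linear equations and inequalities in $y$, a real variable $\eta$, and auxiliary continuous or binary variables, such that for every feasible location vector $y$ the largest feasible $\eta$ equals $\rho(y)$. It is \emph{pure} if all auxiliary variables are continuous. The \emph{size} of a linear system is the total number of its variables, constraints and nonzero coefficients.
\end{definition}
Maximizing $\eta$ over a reformulation, with the budget constraint and $y$ binary, is a mixed 0-1 linear program equivalent to \eqref{eq:dro}.

In \citet{luo2020}, utility and demand are called consistent if, for all $i$ and $\omega$, every nonempty subset of $\F_i$ contains a location that maximizes both $u_{ij}$ and $D^\omega_{ij}$ on that subset. The term of site $i$ in \eqref{eq:uncap} is then linearized as $\sum_ju_{ij}D^\omega_{ij}s_{ij}$, with $0\le s_{ij}\le y_j$ and $\sum_js_{ij}\le1$. This fails without consistency. With two open locations, utilities $(2,1)$ and demands $(1,2)$, it gives 2, whereas the recourse value is 4. Our results need no such assumption.

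\begin{theorem}\label{thm:linear}
Every uncapacitated instance of \eqref{eq:dro} has a pure reformulation of size $\tO(M+N)$. It can be constructed in deterministic polynomial time.
\end{theorem}

\begin{theorem}\label{thm:sqrt}
There is an absolute constant $c_0$ for which the following hold.
\begin{enumerate}
\item[(a)] Every uncapacitated instance has a pure reformulation of size $\tO(M^{c_0}\sqrt N)$. It can be constructed in deterministic polynomial time.
\item[(b)] Every capacitated instance has a pure reformulation of size $\tO((MH)^{c_0}\sqrt N)$. A randomized algorithm constructs one with probability at least $1-2^{-M}$, in time polynomial in $H$ and the input length.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $M\ge30$ and $1\le N\le2^{M/2}$, there is a consistent uncapacitated instance with $H=1$ and uniform $\mu_0$ for which every reformulation has size $\Omega(M+\sqrt{MN})$. This holds even if arbitrary real coefficients and auxiliary binary variables are allowed.
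\end{theorem}

\subsection{Some remarks on the results}
The system behind Theorem~\ref{thm:linear} determines the whole vector $(Q^\omega(y))_{\omega\in\Omega}$. By linear programming duality, the theorem therefore extends to any nonempty polyhedral ambiguity set described by a system of size $s$, at an additional cost of $O(s)$.

The coefficients of our reformulations have polynomially many bits. Long coefficients cannot be avoided when the size is far below $MN$. Indeed, Section~\ref{sec:lower} exhibits at least $2^{MN/3}$ different functions $\rho$, so some reformulation takes $\Omega(MN)$ bits to write down. The results concern exact representability. The hidden exponents are large, and we make no claim about the strength of the linear relaxations or about performance in floating-point solvers.

\section{A Linear System for Evaluating All Scenarios at Once}
The idea is to compute every recourse value by the same sequence of operations, with only the constants depending on the scenario. The constants are then merged by the Chinese remainder theorem, the sequence is carried out once, and the results are separated at the end.

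\subsection{Forced functions and programs}
A linear system with designated input and output variables \emph{forces} a function $f$ on a set $\mathcal X$ if, for each input $x\in\mathcal X$, it has a real solution and the output equals $f(x)$ in every real solution. Such systems can be composed, and their sizes add. In particular, a continuous variable that is forced to a value in $\{0,1\}$ can serve as a binary input of the next system.

For $\xi\in\{0,1\}$ and $|v|\le K$, the product $v'=\xi v$ is forced by the usual inequalities
\begin{equation}\label{eq:product}
-K\xi\le v'\le K\xi,\qquad -K(1-\xi)\le v-v'\le K(1-\xi).
\end{equation}
Negation is linear, so a Boolean circuit with $s$ gates of fan-in at most two is forced with size $O(s)$.

\begin{definition}
A \emph{program} with binary inputs $y_1,\ldots,y_n$ starts from $v_0=1$ and performs steps $t=1,\ldots,S$, each of the form
\[
v_t=av_p+a'v_q\qquad\text{or}\qquad v_t=y_jv_p,
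\]
where $p,q<t$ and the \emph{constants} $a,a'$ are integers. A step of the second kind \emph{reads} $y_j$. The output is $v_S$ and the \emph{length} is $S$. The \emph{depth} is the number of steps in a longest chain of steps, each using the result of the previous one. The \emph{skeleton} is the program with its constants left unspecified.
\end{definition}

We use three constructions. In each, the new skeleton depends only on the old skeletons.

\emph{Sums.} An integer linear combination of $r$ programs is computed by a balanced tree of $O(r)$ further steps. The depth exceeds the largest of the $r$ depths by $O(\log 2r)$.

\emph{Products.} If a program for $f$ is started from a value $v$ in place of $v_0=1$, it outputs $vf$. Two programs are therefore multiplied by starting the second from the output of the first. The lengths, depths and numbers of reads of each input at most add.

\emph{Parity.} We use modulus amplification \citep{yao1990,toda1991,beigel1994}. Let $\phi(x)=x^2(3-2x)$, so that $1-\phi(x)=(1-x)^2(1+2x)$. If $x\equiv\xi\pmod{2^t}$ with $\xi\in\{0,1\}$, these identities give $\phi(x)\equiv\xi\pmod{2^{2t}}$. The $\lceil\log k\rceil$-fold iterate $\Phi_k$ of $\phi$ thus satisfies
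\begin{equation}\label{eq:amplify}
\Phi_k(x)\equiv(x\bmod2)\pmod{2^k}\qquad\forall x\in\mathbb Z.
\end{equation}
Each iteration uses three copies of its argument. Passing from $f$ to $\Phi_k(f)$ therefore multiplies length, depth and numbers of reads by $O(k^2)$.

\subsection{Recovering digits without integer variables}
By digits we always mean binary digits.

\begin{lemma}\label{lem:digits}
Let $f$ be computed by a program of length $S$. On the set of binary inputs with $0\le f(y)<2^k$, the $k$ digits of $f(y)$ are forced by a system of size $O(S+k)$.
\end{lemma}
\begin{proof}
Running the program twice in series computes $X=f(y)$ and $Z=f(y)^2$. If $a\ge1$ bounds the absolute values of the constants, then $K=(2a)^{2S}$ bounds all intermediate values. Hence \eqref{eq:product} forces $X$ and $Z$ with size $O(S)$.

We append a form of the reflection system of \citet{bogomolov2015}, with indicator variables $\xi_t$ added:
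\begin{equation}\label{eq:fold}
\begin{aligned}
&x_0=0,\qquad x_k=X,\qquad \sum_{t=1}^k(2^t-1)\alpha_t=Z,\\
&\alpha_t=x_t-x_{t-1},\qquad\beta_t=2^t-1-x_t-x_{t-1}&&\forall t\in[k],\\
&0\le\xi_t\le\alpha_t,\qquad0\le1-\xi_t\le\beta_t&&\forall t\in[k].
\end{aligned}
\end{equation}
Since $\alpha_t\beta_t=(2^t-1)\alpha_t-(x_t^2-x_{t-1}^2)$, we have
\begin{equation}\label{eq:telescope}
\sum_t\alpha_t\beta_t=\sum_t(2^t-1)\alpha_t-X^2.
\end{equation}
In any solution the right side is $Z-X^2=0$ and all $\alpha_t,\beta_t$ are nonnegative. So for each $t$, either $\alpha_t=0$, which gives $x_t=x_{t-1}$ and $\xi_t=0$, or $\beta_t=0$, which gives $x_t=2^t-1-x_{t-1}$ and $\xi_t=1$.

By induction, $x_t$ is an integer in $[0,2^t)$. Its digits are obtained from those of $x_{t-1}$ by adding a leading zero and then complementing all $t$ digits if $\xi_t=1$. The digit of $X$ of weight $2^{t-1}$ is therefore $\xi_t\oplus\cdots\oplus\xi_k$. A Boolean circuit with $O(k)$ gates computes all of these.

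To see that \eqref{eq:fold} is solvable, put $x_k=X$ and $x_{t-1}=\min\{x_t,2^t-1-x_t\}$. Then $x_t$ is an integer in $[0,2^t)$, and in particular $x_0=0$. One of $\alpha_t,\beta_t$ is zero and their sum is $2^t-1-2x_{t-1}\ge1$, so a feasible $\xi_t$ exists. The equation for $Z$ follows from \eqref{eq:telescope}.
\end{proof}

\subsection{Merging the scenarios}
\begin{proposition}\label{prop:pack}
Let $f_1,\ldots,f_n$ be computed by programs with a common skeleton of length $S$ and depth $\Delta$, and let $k\ge1$. The digits of all $n$ numbers $f_\omega(y)\bmod2^k$ are forced, on all binary inputs, by a system of size
\[
O\big(S+nk\Delta^2\log^2(2n)\big).
\]
The system can be constructed in time polynomial in $k$ and the encoding length of the programs.
\end{proposition}
\begin{proof}
Replace every constant by its residue in $[0,2^k)$. This does not change $f_\omega\bmod2^k$, and now $0\le f_\omega(y)<2^\lambda$ with $\lambda=(k+1)\Delta+1$. Let $p_\omega$ be the least power of the $\omega$-th prime that is at least $2^\lambda$, and let $P=\prod_\omega p_\omega$. The $p_\omega$ are pairwise coprime, and $\log P=O(n(\lambda+\log2n))$.

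For each constant of the skeleton, choose the integer in $[0,P)$ that is congruent modulo $p_\omega$ to the corresponding constant of the $\omega$-th program, for every $\omega$. Let $X(y)$ be the output of the resulting program. Induction over the steps gives
\[
0\le X(y)\le(2P)^\Delta,\qquad X(y)\equiv f_\omega(y)\pmod{p_\omega}.
\]
Thus $f_\omega(y)=X(y)\bmod p_\omega$. Lemma~\ref{lem:digits} forces the digits of $X(y)$ with size $O(S+\Delta\log P)$.

Next, suppose the $h$ digits of an integer $X'$ are available, and let $p\le2^h$ be a positive integer constant. We claim that the digits of $X'\bmod p$ can be forced with size $O(h)$. As in \citet{barrett1987}, put $a=\lceil4^h/p\rceil$. Then
\[
0\le aX'/4^h-X'/p<2^{-h}\le1/p,
\]
so $\lfloor aX'/4^h\rfloor=\lfloor X'/p\rfloor$. The number $aX'<8^h$ is an integer linear form in the digits of $X'$. Lemma~\ref{lem:digits} gives its digits, and hence those of $\lfloor X'/p\rfloor$. A second application, to $X'-p\lfloor X'/p\rfloor$, proves the claim.

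Finally we use a remainder tree \citep{borodin1974}. Place the $p_\omega$ at the leaves of a balanced binary tree, and label each node with the product of the leaves below it. Reduce $X(y)$ modulo $P$ at the root. At every other node, reduce the residue of the parent modulo the label of the node. By the claim, the root costs $O(\Delta\log P)$ and each of the $O(\log2n)$ further levels costs $O(\log P)$. The leaves hold the digits of the $f_\omega(y)$, of which we keep the lowest $k$. The total size is $O(S+(\Delta+\log2n)\log P)$, which is within the stated bound. All coefficients have polynomial bit length and are computable in polynomial time.
\end{proof}

\section{A Reformulation of Nearly Linear Size for the Uncapacitated Case}
In Proposition~\ref{prop:pack} the length is paid once, while the depth is paid for every scenario. We therefore need a single skeleton, of nearly linear length and polylogarithmic depth, that handles every ranking of the locations.

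\subsection{One skeleton for all rankings}
\begin{lemma}\label{lem:permute}
Let $g\ge2$ be a power of two. Consider a skeleton with $g$ inputs, length $S$ and depth $\Delta$ that reads each input at most $r$ times. There is a skeleton of length $O(S+r\Delta g\log g)$ and depth $O(\Delta\log g)$ with the following property. For every $f$ computed on the first skeleton and every permutation $\pi$ of $[g]$, the function $f(y_{\pi(1)},\ldots,y_{\pi(g)})$ is computed on the second.
\end{lemma}
\begin{proof}
A Bene\v{s} network on $g$ wires has $2\log g-1$ layers of $g/2$ switches. It realizes any permutation, with switch settings that can be found in polynomial time \citep{benes1964,waksman1968}. A switch is the pair of steps
\[
(v,v')\mapsto\big(av+(1-a)v',\ (1-a)v+av'\big),\qquad a\in\{0,1\}.
\]
So the permutation affects only the constants.

Arrange the given steps in $\Delta$ levels, each using only results of earlier levels. Split the reading steps of each level into $r$ batches, each of which reads every input at most once. After adding unused steps, a batch maps some values $(v_j)_{j\in[g]}$ to $(y_jv_j)_{j\in[g]}$. Replace it by a network that sends $v_j$ to wire $\pi(j)$, then the multiplication of each wire $j'$ by $y_{j'}$, and then a network for $\pi^{-1}$. The result is $(y_{\pi(j)}v_j)_{j\in[g]}$. Each batch now has $O(g\log g)$ steps, and each level has depth $O(\log g)$.
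\end{proof}

\subsection{Detecting an open location}
We use the explicit dispersers of \citet{tashma2007}, which have logarithmic seed length and logarithmic entropy loss, in the following form. For each $\ell\ge2$ there is an integer $c=\ell^{O(1)}$ such that, for every $t\in\{0,\ldots,\ell\}$, one can construct in time $2^{O(\ell)}$ a list of $n_t\ge2^t/c$ subsets of $[2^\ell]$, called \emph{buckets}, with two properties. Each element lies in at most $c$ buckets, and each set of at least $2^t$ elements meets at least $n_t/2$ buckets. These properties imply $n_t\le2c2^\ell$.

The next lemma is a weighted form of the construction of selectors from dispersers by \citet{indyk2002}.

\begin{lemma}\label{lem:select}
For $\ell\ge2$, one can construct in time $2^{O(\ell)}$ a list $\mathcal R$ of subsets of $[2^\ell]$, nonnegative integer weights $a_R$, a power of two $V=2^{O(\ell)}$ and an integer $\kappa=\ell^{O(1)}$ such that:
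\begin{enumerate}
\item[(i)] each element lies in at most $\kappa$ members of $\mathcal R$, and $\sum_Ra_R\le V$;
\item[(ii)] for every nonempty $Y\subseteq[2^\ell]$, the members with $|R\cap Y|=1$ have total weight at least $V/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=8c^2\ell$, and let $s=\ell^{O(1)}$ be the sum of the first $q$ primes. For every $t$, every bucket of the $t$-th list, and each of these primes $p$, put into $\mathcal R$ the $p$ intersections of the bucket with the residue classes modulo $p$. This gives $sn_t$ members for each $t$, some possibly empty. Let $V$ be the least power of two with $V\ge(\ell+1)s\max_tn_t$, and give each member from the $t$-th list the weight
\[
\Big\lfloor\frac{V}{(\ell+1)sn_t}\Big\rfloor\ \ge\ \frac{V}{2(\ell+1)sn_t}.
\]
Then (i) holds with $\kappa=(\ell+1)\max\{cq,8s\}$.

For (ii), choose $t$ with $2^t\le|Y|<2^{t+1}$. There are fewer than $2^{t+1}c\le2c^2n_t$ incidences between $Y$ and the buckets of the $t$-th list. So fewer than $n_t/4$ buckets contain more than $8c^2$ elements of $Y$, and at least $n_t/4$ buckets contain between 1 and $8c^2$.

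In such a bucket, fix an element $j$ of $Y$. The product of $|j-j'|$ over the other elements $j'$ of $Y$ in the bucket is a positive integer below $2^q$. One of the first $q$ primes does not divide it, and the residue class of $j$ modulo that prime gives a member with $|R\cap Y|=1$. These members have total weight at least $V/(8(\ell+1)s)\ge V/\kappa$.
\end{proof}

\subsection{A shallow program for the maximum attraction principle}
\begin{lemma}\label{lem:max}
There is a power of two $T$ with $\log T=\tO(1)$ for which the following holds. For every site $i$ and every vector $\gamma\in\{0,\ldots,H\}^{\F_i}$ there is an integer-valued function $\psi_{i,\gamma}$ with
\begin{equation}\label{eq:approx}
0\le\frac{\psi_{i,\gamma}(y)}{T}-\max_{j\in\F_i}\gamma_jy_j\le\frac1{8MH}\qquad\forall y\in\{0,1\}^{\F}.
\end{equation}
For every $k\ge1$, the function $\psi_{i,\gamma}$ is congruent modulo $2^k$ to the output of a program of length $|\F_i|(kL)^{O(1)}$ and depth $(kL)^{O(1)}$ whose skeleton does not depend on $\gamma$.
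\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:select} with $\ell=\lceil\log4M\rceil\le L$. Put $m=2\kappa L$ and $T=V^{m\ell}$. By listing a location several times, we may index $\F_i$ by $[g]$, where $g$ is a power of two and $2\le g\le2|\F_i|$. We treat the copies as separate inputs and identify them at the end. Suppose first that $\gamma_1\ge\cdots\ge\gamma_g$.

For $I\subseteq[g]$, define
\[
z_I(y)=\Big(V-\sum_{R\in\mathcal R}a_R\Big[\Big(\sum_{j\in R\cap I}y_j\Big)\bmod2\Big]\Big)^m.
\]
If $y$ vanishes on $I$, then $z_I/V^m=1$. Otherwise Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:small}
0\le z_I/V^m\le(1-1/\kappa)^m\le\exp(-2L)\le(4MH)^{-2}.
\end{equation}
Consider the dyadic intervals, obtained by repeatedly halving $[g]$. For such an interval $I$ with left half $I'$ and right half $I''$, define recursively
\[
\psi_{\{j\}}=\gamma_jy_j,\qquad\psi_I=V^m\psi_{I'}+z_{I'}\psi_{I''}.
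\]
Put $\psi_{i,\gamma}=V^{m(\ell-\log g)}\psi_{[g]}$. Unrolling the recursion gives
\[
\frac{\psi_{i,\gamma}(y)}T=\sum_{j=1}^g\gamma_jy_j\prod_{I\in\mathcal D_j}\frac{z_I(y)}{V^m},
\]
where $\mathcal D_j$ is a partition of $[j-1]$ into dyadic intervals. If no location is open, the sum is zero. Otherwise the first open location contributes exactly $\max_j\gamma_jy_j$. By \eqref{eq:small}, each later one contributes between 0 and $H(4MH)^{-2}$. Since $g\le2M$, this proves \eqref{eq:approx}.

To obtain a program, replace each parity in $z_I$ by $\Phi_k(\sum_{j\in R\cap I}y_j)$, and omit the sets $R$ that do not meet $I$. By \eqref{eq:amplify}, this changes nothing modulo $2^k$. Each element lies in at most $\kappa$ sets. So the program for $z_I$ has length $O(mk^2\kappa|I|)$ and depth $(kL)^{O(1)}$, and it reads only inputs in $I$, each $O(mk^2\kappa)$ times. The recursion has at most $\ell$ levels and uses each $z_I$ at most once, and the intervals of one level are disjoint. The whole program therefore has length $g(kL)^{O(1)}$, while its depth and the number of reads of each input are $(kL)^{O(1)}$. The vector $\gamma$ enters only through constants.

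For a general $\gamma$, define $\psi_{i,\gamma}$ in the same way after sorting the locations. Lemma~\ref{lem:permute} gives one skeleton for all sorting permutations, within the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $u_i=(u_{ij})_{j\in\F_i}$ and $D_i^\omega=(D^\omega_{ij})_{j\in\F_i}$, and set
\[
\Psi_\omega(y)=\sum_{i\in\cS}\psi_{i,u_i}(y)\,\psi_{i,D_i^\omega}(y).
\]
With $\delta=1/(8MH)$, equations \eqref{eq:uncap} and \eqref{eq:approx} give
\[
0\le\Psi_\omega(y)/T^2-Q^\omega(y)\le M(2H\delta+\delta^2)\le3/8.
\]
Since $Q^\omega(y)$ is an integer, it equals $\lfloor\Psi_\omega(y)/T^2\rfloor$.

Let $k$ be the least integer with $2^k\ge T^2(MH^2+1)$. Then $k=\tO(1)$ and $0\le\Psi_\omega<2^k$. By Lemma~\ref{lem:max} and the rules for products and sums, the $N$ functions $\Psi_\omega$ are computed modulo $2^k$ on a common skeleton of length $\tO(M)$ and depth $\tO(1)$. Proposition~\ref{prop:pack} forces all their digits with size $\tO(M+N)$.

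Because $T^2$ is a power of two, $Q^\omega(y)$ is a linear form in the $k$ digits of $\Psi_\omega(y)$. Substitute these forms into the constraints of \eqref{eq:tv2}, and let $\eta$ equal its objective. By Lemma~\ref{lem:tv}, the result is a pure reformulation of size $\tO(M+N)$. Every step is deterministic and takes polynomial time, since $2^\ell=O(M)$.
\end{proof}

\section{Reformulations of Square-Root Size}
A system of size about $\sqrt N$ cannot list the recourse values. By \eqref{eq:tv1}, however, a few sums over the scenarios are enough, and partial sums can be formed before the merged results are separated.

\begin{proposition}\label{prop:sqrt}
Suppose that each of the $2L$ digits of $Q^\omega(y)$ is congruent modulo 2, for all binary $y$, to the output of a program of length at most $S$ whose skeleton does not depend on $\omega$. Then \eqref{eq:dro} has a pure reformulation of size $\tO(M+S^2\sqrt N)$, which can be constructed from the programs in polynomial time.
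\end{proposition}
\begin{proof}
Note that $Q^\omega(y)\le MH^2<2^{2L}$. Let an integer $\tau\in[0,2^{2L})$ be given by its digits $\tau_t$, which we regard as further inputs. If $q_t$ are the digits of $Q^\omega(y)$, then
\[
\chi_\omega:=\ind{Q^\omega(y)>\tau}=\sum_tq_t(1-\tau_t)\prod_{t'>t}\big(1-(q_{t'}-\tau_{t'})^2\big).
\]
Consider the three sums
\[
A_1(\tau)=\sum_\omega\chi_\omega,\qquad A_2(\tau)=\sum_\omega w_\omega\chi_\omega,\qquad A_3(\tau)=\sum_\omega w_\omega\big(\chi_\omega\tau+(1-\chi_\omega)Q^\omega(y)\big).
\]
Their terms are nonnegative, and each sum is less than $2^k$ for $k=3L$. Each term is an arithmetic expression of size $L^{O(1)}$ in the $q_t$ and $\tau_t$. Replace each $q_t$ by $\Phi_k$ applied to the given program. By \eqref{eq:amplify}, the terms of each sum are then computed modulo $2^k$ on a common skeleton of length $\tO(S)$.

Let $n=\lceil\sqrt N\rceil$. Split the terms of a sum into $n$ groups of $n$, filling empty places with copies multiplied by zero. The $n$ group totals are computed modulo $2^k$ on a common skeleton of length $\tO(Sn)$ and depth $\tO(S)$. They lie in $[0,2^k)$, so Proposition~\ref{prop:pack} forces their digits with size $\tO(S^2n)$. Lemma~\ref{lem:digits} then gives the digits of their sum with size $\tO(n)$. Thus the digits of $A_1(\tau)$, $A_2(\tau)$ and $A_3(\tau)$ are forced, as functions of $y$ and $\tau$, with size $\tO(S^2\sqrt N)$.

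The number $\sigma^*$ of Lemma~\ref{lem:tv} is the least integer $\tau\ge0$ with $A_1(\tau)<N$. The number $\tau^*$ is the least integer with $\tau\ge\sigma^*$ and $A_2(\tau)\le\lfloor Wd/2\rfloor$. Both conditions are monotone in $\tau$ and hold at $\tau=2^{2L}-1$. Binary search therefore finds the digits of $\sigma^*$, and then those of $\tau^*$, with $2L$ evaluations each. We implement the search by $O(L)$ copies of the above system, joined by Boolean circuits of size $L^{O(1)}$. One more copy gives $A_3(\tau^*)$. By \eqref{eq:tv1}, the linear equation
\[
\eta=A_3(\tau^*)/W-\tfrac d2(\tau^*-\sigma^*)
\]
forces $\eta=\rho(y)$.
\end{proof}

\subsection{The uncapacitated case}
\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(a)]
Regard \eqref{eq:uncap} as a function of $y$ and the digits of $u$ and $D^\omega$. Its digits have Boolean circuits of fan-in two and depth $O(\log(ML))$, constructible in polynomial time. Indeed, each maximum is found by making all pairwise comparisons in parallel and selecting the first maximizer. The sum of products is then a sum of at most $ML$ numbers with $O(L)$ digits, which carry-save addition computes in depth $O(\log(ML))$ \citep{wallace1964}.

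Unfold the circuits into formulas with conjunctions and negations. These have size $(ML)^{O(1)}$. Replace $f\wedge f'$ by $ff'$ and $\neg f$ by $1-f$, and treat the digits of the data as constants. This gives programs of length $(ML)^{O(1)}$ whose skeletons do not depend on $\omega$, and Proposition~\ref{prop:sqrt} applies.
\end{proof}

\subsection{The capacitated case}
We express \eqref{eq:recourse} as a matching problem and follow the determinant method of \citet{mulmuley1987}. Two published results are needed.

The first is their isolation lemma. If the elements of an $n$-element set receive independent uniform weights from $[2n]$, then any fixed nonempty family of subsets has a unique member of maximum weight with probability at least $1/2$.

The second is due to \citet{mahajan1997}. For each $\nu$, one can construct in time $\nu^{O(1)}$ an acyclic directed graph, with arcs labeled by $\pm1$ or by entries of a symbolic $\nu\times\nu$ matrix, such that the determinant is the sum over all source--sink paths of the product of the labels.

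\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(b)]
Form an array with rows $(i,h)\in\cS\times[H]$ and columns $(j,h')\in\F\times[H]$, and pad it to a square of order $\nu=MH$. For a cell $e=((i,h),(j,h'))$ with $j\in\F_i$ and $h'\le C_j$, put $u_e=u_{ij}$ and
\[
a_e=y_j\Big(1-\prod_{j'\in\F_i}\big(1-\ind{D^\omega_{ij'}\ge h}\,y_{j'}\big)\Big).
\]
For all other cells, put $u_e=a_e=0$. In the first case, $a_e$ indicates that $j$ is open and that site $i$ has at least $h$ units of demand. It has a program of length $O(M)$ whose skeleton does not depend on $\omega$.

In any perfect matching $\pi$ of rows to columns, the cells with $a_e=1$ give a feasible solution of \eqref{eq:recourse}. Conversely, an integral solution gives a matching of such cells, which extends to a perfect matching. As the utilities are nonnegative,
\[
Q^\omega(y)=\max_\pi\sum_{e\in\pi}u_ea_e.
\]

Draw independent uniform weights $r_e\in[2\nu^2]$, and put $K=2\nu^3+1$. For an indeterminate $z$, let $E(z)$ be the matrix with entries $z^{r_e}(1-a_e+a_ez^{Ku_e})$. For binary $y$,
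\[
\det E(z)=\sum_\pi\operatorname{sgn}(\pi)\,z^{K\sum_{e\in\pi}u_ea_e+\sum_{e\in\pi}r_e},\qquad\text{where }\sum_{e\in\pi}r_e<K.
\]
Let $\gamma_s$ be the coefficient of $z^s$. We always have $\gamma_s=0$ for $s\ge K(Q^\omega(y)+1)$. Call the draw \emph{good} for $(y,\omega)$ if some $\gamma_s$ with $s\ge KQ^\omega(y)$ equals $\pm1$. By the isolation lemma, applied to the optimal matchings, this happens with probability at least $1/2$.

Make $2M+L$ independent draws, the same for all scenarios. The probability that some pair $(y,\omega)$ has no good draw is at most $2^MN2^{-2M-L}\le2^{-M}$. Assume that every pair has one. Let $\bar s=K(MH^2+1)$, and for $t\in[MH^2]$ define
\[
\Gamma_t=1-\prod_{\text{draws}}\ \prod_{Kt\le s<\bar s}(1-\gamma_s).
\]
If $Q^\omega(y)<t$, then $\Gamma_t=0$. Otherwise a good draw supplies an even factor, and $\Gamma_t$ is odd. Hence the sum of $\Gamma_t$ over the multiples $t$ of $2^l$ is congruent modulo 2 to $\lfloor Q^\omega(y)/2^l\rfloor$, and thus to the digit of $Q^\omega(y)$ of weight $2^l$.

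It remains to give programs for the $\gamma_s$. Process the graph of \citet{mahajan1997} in topological order. At each node, keep the coefficients of $z^0,\ldots,z^{\bar s-1}$ in the sum over paths from the source to that node. Traversing an arc shifts these coefficients and multiplies them by $\pm1$, $a_e$ or $1-a_e$. Each multiplication is done by starting the corresponding program from the value to be multiplied. This gives programs of length $(MH)^{O(1)}$ for the $\gamma_s$, and hence programs of length $(MHL)^{O(1)}$ for the digits modulo 2. The scenario enters only through the constants $\ind{D^\omega_{ij}\ge h}$, so Proposition~\ref{prop:sqrt} applies.
\end{proof}

\section{A Lower Bound on the Size of Reformulations}\label{sec:lower}
We use the bound of \citet{warren1968}, as extended by Alon and stated in \citet[Theorem~10]{hrubes2021}. A list of $m$ real polynomials of degree at most $\delta\ge1$ in $p\le2m$ variables has at most $(8\mathrm e\delta m/p)^p$ sign patterns in $\{-,0,+\}^m$.

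\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\cS=\F=[M]$, $\F_i=\{i\}$, unit utilities and opening costs, $B=M$, uniform $\mu_0$ and $d=2$. Choose a family $\mathcal A=\{A_\omega:\omega\in\Omega\}$ of $N$ distinct subsets of $[M]$ of size $\lfloor M/2\rfloor$, and let $D^\omega_{ii}=\ind{i\in A_\omega}$. The instance is consistent because every $\F_i$ is a singleton. We have
\[
\rho(y)=\min_{\omega}\sum_{j\in A_\omega}y_j.
\]
A set $A$ of size $\lfloor M/2\rfloor$ belongs to $\mathcal A$ exactly when $\rho$ vanishes at the indicator vector of $[M]\setminus A$. So different families give different sets $\mathcal Y=\{y\in\{0,1\}^M:\rho(y)\ge1\}$. The number of families is at least
\begin{equation}\label{eq:count}
\Big(\frac{2^M}{(M+1)N}\Big)^N\ge2^{MN/3},
\end{equation}
where we use $N\le2^{M/2}$ and $M+1\le2^{M/6}$ for $M\ge30$.

Suppose that all these instances have reformulations of size at most $s$. Then $s\ge M$, since the location variables are counted. Add the constraint $\eta\ge1$ and write each equation as two inequalities. The system takes the form $Gz\le h-G'x$, where $x$ collects the binary variables and $z$ the continuous ones. Its projection onto $y$ is $\mathcal Y$.

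There are $2^{O(s\log s)}$ choices for the dimensions and the positions of the nonzero coefficients. Fix one, and regard these coefficients and the entries of $h$ as $O(s)$ real unknowns.

For fixed $x$, solvability in $z$ is determined by the signs of the minors of $[G\mid h-G'x]$. Indeed, by Farkas' lemma the system is unsolvable exactly when some minimal linearly dependent set of rows of $G$ has a positive dependency $\lambda$ with $\lambda^\top(h-G'x)<0$. The vanishing minors identify the minimal dependent sets. By Cramer's rule, the entries of $\lambda$ and the number $\lambda^\top(h-G'x)$ are signed minors, up to a common nonzero factor.

Over all binary $x$, these minors form $2^{O(s)}$ polynomials of degree $O(s)$ in $O(s)$ unknowns. They have $2^{O(s^2)}$ sign patterns, and the pattern determines $\mathcal Y$. Hence at most $2^{O(s^2)}$ sets $\mathcal Y$ occur in total. Comparison with \eqref{eq:count} gives $s=\Omega(\sqrt{MN})$.
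\end{proof}

Unit capacities do not change the recourse values of these instances, so the bound also applies to the capacitated case. For $N=\lfloor2^{M/2}\rfloor$ the instances have $L=O(M)$. Theorems~\ref{thm:sqrt} and~\ref{thm:lower} then give a worst-case size of $N^{1/2+o(1)}$, so the exponent $1/2$ cannot be lowered in either part of Theorem~\ref{thm:sqrt}.

\section{Concluding Remarks}
Consistency of utility and demand is not needed for a compact single-stage reformulation of the uncapacitated model. Up to polylogarithmic factors, the bound $M+N$ holds for all instances, and it also bounds the number of nonzero coefficients. When the scenarios greatly outnumber the other parameters, the optimal size grows as the square root of their number, with or without capacities.

Three questions remain. For $N>M$, a factor polynomial in $M$ separates the lower bound $\sqrt{MN}$ from our upper bounds. In the capacitated case the dependence on $H$ is polynomial rather than polylogarithmic, and the construction is randomized. The recent deterministic algebraic algorithms for bipartite matching \citep{chatterjee2026,xiao2026} may help to remove the randomness. Finally, we do not know whether $\tO(M+N)$ variables and constraints suffice without consistency when the coefficients must be short but the constraint matrix may be dense.

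\end{document}
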